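\documentclass[11pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Jt}{\widetilde J}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}

\title{How Much Correlation Can a Stable Fixed Point\\ of Belief Propagation Carry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any positive and locally consistent family of marginals is the set of
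beliefs of a fixed point of belief propagation, but this fixed point may be
unstable. Martin, Lasgouttes and Furtlehner showed that it is stable when
the correlations are weak enough. We determine the opposite limit. For a
pairwise model with $n$ variables and $q$ states, on any simple graph, the
$\chi^2$ dependence summed over the edges is less than $2(q-1)n$ at every
stable fixed point. This is asymptotically twice what a spanning tree can
carry, and the constant $2$ is optimal for every $q$. When all correlations
have strength $\mu$ and the mean degree is $\bar d$, stability requires
$(\bar d/2-1)\mu^2\le1$. We build frustrated models that reach this
threshold asymptotically for every even $\bar d\ge4$, and thus have twice
the degree allowed by the Kesten--Stigum bound. We also find how much
damping is needed beyond the threshold.
\end{abstract}

\section{Introduction}

Consider $n$ variables $x_i$, $i\in\V$, each taking $q\ge2$ values, with
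joint distribution
\begin{equation}\label{eq:joint}
 \Pr(\x)\propto\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a).
\end{equation}
The factors $a\in\F$ are sets of variables, and all the functions $\phi_i$,
$\psi_a$ are strictly positive. We write $\E$ for the set of pairs $ai$ with
$i\in a$. The model is called \emph{simple} if two distinct factors never
have two variables in common, and \emph{pairwise} if every factor has two
variables. A simple pairwise model lives on an ordinary graph $\G$ with edge
set $\F$ and mean degree $\bar d=2|\F|/n$.

The belief propagation (BP) algorithm of \citet{Pearl} approximates the
marginals of \eqref{eq:joint} by beliefs $b_i$ and $b_a$. Any positive and
compatible beliefs occur at a fixed point, for the potentials $\phi_i=b_i$
and $\psi_a=b_a/\prod_{i\in a}b_i$. What restricts the output of BP is
therefore stability. \citet[Theorem~5.3]{MLF11} proved that a fixed point is
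stable as soon as
\begin{equation}\label{eq:MLF}
 \lambda_1\mu_2<1,
\end{equation}
where $\lambda_1$ is the Perron eigenvalue of the non-backtracking matrix
and $\mu_2$ is the largest correlation between functions of two neighboring
variables. They proved a converse when all the conditional beliefs are given
by one and the same kernel. In a sequel \citep{MLF12}, they interpret
\eqref{eq:MLF} as saying that dense graphs leave less room for mutual
information at a stable fixed point. To establish this in general, one needs
a necessary condition that survives cancellations between different kernels.

The classical necessary condition is that the beliefs be a local minimum of
the Bethe free energy \citep{Heskes,WaFu09}. \citet{Pitkow} and
\citet{HeGl} used the Bethe free energy to exhibit marginals that cannot be
learned. We shall see, however, that local minima can carry arbitrarily much
correlation per variable. A second obstruction comes from non-real
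eigenvalues. For a $d$-regular Ising model without field and with
correlations $\pm\mu$, it gives the condition $(d-1)\mu^2\le1$ of
\citet{KeSt}; see \citet{MoKa05} for its relation to the spin glass
transition on random graphs. Recently, \citet{McK} proved a lower bound of
the same square-root type for the non-backtracking eigenvalues of unsigned,
locally convergent graphs with an exponential moment bound on the degrees.
These results do not cover arbitrary beliefs on an arbitrary graph.

We prove here a necessary condition that holds for all simple pairwise
models, and we construct models showing that it is optimal. The answer is
not the Kesten--Stigum bound: short frustrated cycles can double the
admissible degree, and cannot do more. It also measures how conservative
\eqref{eq:MLF} can be. For fixed $q$ and edges of equal strength, the
largest value of $\lambda_1\mu_2$ at a stable fixed point is of order
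$\sqrt n$.

\medskip

Section~\ref{sec:algo} recalls the algorithm and factorizes its Jacobian.
The necessary condition is proved in Section~\ref{sec:bound}, without and
with damping. Section~\ref{sec:example} contains the construction that
matches it. Section~\ref{sec:structure} examines what changes for other
classes of factor graphs, and Section~\ref{sec:conclusion} lists the
questions left open. Two technical proofs are placed in the appendices.

\section{The algorithm and its Jacobian}\label{sec:algo}

All the messages are updated simultaneously, according to
\begin{align}
 m_{a\to i}(x_i)&\gets(1-\eta)\,m_{a\to i}(x_i)
   +\eta\,\frac{\Theta_{ai,x_i}(m)}{\sum_x\Theta_{ai,x}(m)},\label{eq:update}\\
 \Theta_{ai,x_i}(m)&\egaldef\sum_{\x_{a\setminus i}}\psi_a(\x_a)
   \prod_{j\in a\setminus i}\Bigl[\phi_j(x_j)
   \prod_{a'\ni j,\,a'\ne a}m_{a'\to j}(x_j)\Bigr].\notag
\end{align}
The step size $\eta\in(0,1]$ equals $1$ for ordinary BP. In that case the
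choice of normalization has no effect on the beliefs
\citep[Proposition~4.2]{MLF11}. These are the probability distributions
\[
 b_i\propto\phi_i\prod_{a\ni i}m_{a\to i},\qquad
 b_a\propto\psi_a\prod_{i\in a}\Bigl[\phi_i\prod_{a'\ni i,\,a'\ne a}m_{a'\to i}\Bigr].
\]
At a fixed point, $b_i$ is the marginal of $b_a$ for every $i\in a$.

Let $\Hc_i$ be the space of real functions of $x_i$ with zero mean under
$b_i$, endowed with the scalar product of $L^2(b_i)$, and set
\[
 N\egaldef\sum_{i\in\V}\dim\Hc_i=(q-1)n.
\]
For distinct $i,j\in a$, the conditional expectation given $x_i$ under $b_a$
is a map $B^{(iaj)}:\Hc_j\to\Hc_i$, whose adjoint is $B^{(jai)}$. Its $q-1$
singular values are the \emph{canonical correlations} of the pair. They are
smaller than $1$ because $b_a$ is positive, and $\mu_2$ is the largest of
them over all pairs. For $q=2$ there is only one, the absolute value of the
correlation coefficient.

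The quantity that we want to bound is
\begin{equation}\label{eq:chi}
 \chi^2(b)\egaldef\sum_{a\in\F}\sum_{\{i,j\}\subset a}
 \Bigl(\sum_{x,y}\frac{b_{ij|a}(x,y)^2}{b_i(x)b_j(y)}-1\Bigr)
 =\sum_{a\in\F}\sum_{\{i,j\}\subset a}\bigl\|B^{(iaj)}\bigr\|^2,
\end{equation}
where $b_{ij|a}$ is the pair marginal of $b_a$ and $\|\cdot\|$ is the
Frobenius norm. By Jensen's inequality, each term is at least the mutual
information of the corresponding pair, in nats.

On the space $\Hc\egaldef\bigoplus_{ai\in\E}\Hc_i$, define
\[
 (Rv)_{ai}\egaldef\sum_{j\in a\setminus i}B^{(iaj)}v_{aj},\qquad
 (\Pi v)_{ai}\egaldef\sum_{a'\ni i}v_{a'i}.
\]
The operator $R$ is symmetric, and $\tr R^2=2\chi^2(b)$. The operator $\Pi$
is positive semidefinite, with rank at most $N$. The following lemma
rewrites the Jacobian of \citet{MoKa07} and \citet[Section~5.3]{MLF11}.

\begin{lem}\label{lem:jac}
The Jacobian of \eqref{eq:update} at a fixed point, acting on normalized
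messages, is similar to $(1-\eta)\I+\eta\Jt$, where $\Jt\egaldef R(\Pi-\I)$.
If the model is simple, then
\begin{equation}\label{eq:traces}
 \tr\Jt=\tr\Jt^2=0.
\end{equation}
\end{lem}

\begin{proof}
A normalized message $m_{a\to i}$ is determined by its logarithm modulo
constants, which we represent in $\Hc_i$. The derivative of
$\log\Theta_{ai,x_i}$ with respect to $\log m_{a'\to j}(x_j)$ is
$b_a(x_j\mid x_i)$ when $j\in a\setminus i$ and $a'\ne a$, and is zero
otherwise. This gives the blocks of $R(\Pi-\I)$, and the first claim.

The diagonal blocks of $\Jt$ vanish. The blocks $(ai,a'j)$ and $(a'j,ai)$
can both be non-zero only if $a\ne a'$, $i\ne j$ and $i,j\in a\cap a'$,
which never happens in a simple model.
\end{proof}

We write $\rho_\eta$ for the spectral radius of $(1-\eta)\I+\eta\Jt$, and
$\rho=\rho_1$. The fixed point is called \emph{stable} for the step $\eta$
when $\rho_\eta<1$; it then attracts all nearby messages. When
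$\rho_\eta>1$, it is unstable in the sense of Lyapunov. Our necessary
conditions only assume $\rho_\eta\le1$, so they cover the marginal case too.
Unless a step is mentioned, $\eta=1$.

\section{Correlation and stability of fixed points}\label{sec:bound}

In this section the model is simple and pairwise. Let
\[
 \mu_2=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_M>0
\]
be the list of the non-zero canonical correlations of all the edges. The
non-zero eigenvalues of $R$ are the numbers $\pm\sigma_j$, and
$\chi^2(b)=\sum_j\sigma_j^2$.

When $\Jt$ is a multiple of the non-backtracking matrix, the formula of
\citet{Bass} shows that at most $2n$ of its eigenvalues are not real.
\citet{MuTo} extended this count to vertex-weighted matrices by means of an
indefinite scalar product. They also used the vanishing trace of the square
to prove that non-real eigenvalues exist. We need in addition to know
\emph{where} the real eigenvalues are, for matrix weights on the edges. This
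is the purpose of Lemma~\ref{lem:interlace} in Appendix~\ref{app:real}.

Assume $M>N$. The operator $\Jt$ maps $\Hc$ into the range of $R$, which has
dimension $2M$. By the lemma, its spectrum on this range consists of real
eigenvalues $\xi_j^+$ and $\xi_j^-$ such that
\begin{equation}\label{eq:xi}
 \sigma_{j+N}\le\xi_j^+\le\sigma_j,\qquad
 \sigma_{j+N}\le-\xi_j^-\le\sigma_j,\qquad 1\le j\le M-N,
\end{equation}
and of $2N$ further eigenvalues $\zeta_1,\dots,\zeta_{2N}$. All other
eigenvalues of $\Jt$ are zero. Since $\tr\Jt^2=0$,
\begin{equation}\label{eq:balance}
 2\sum_{j>N}\sigma_j^2\le\sum_j\bigl[(\xi_j^+)^2+(\xi_j^-)^2\bigr]
 =-\sum_{l=1}^{2N}\zeta_l^2\le\sum_{l=1}^{2N}|\zeta_l|^2 .
\end{equation}
However many edges there are, only $2N$ eigenvalues are available to balance
the left-hand side.

\subsection{Undamped updates}

\begin{theo}\label{thm:bound}
At any fixed point of a simple pairwise model,
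\begin{equation}\label{eq:main}
 \rho^2\ge\frac1N\sum_{j>N}\sigma_j^2 .
\end{equation}
In particular, if $\rho\le1$, the following statements hold.
\begin{enumerate}
\item[(i)] $\chi^2(b)\le(1+\mu_2^2)N<2(q-1)n$.
\item[(ii)] If every edge has at least $r$ canonical correlations greater
than or equal to $\mu$, then
\[
 \Bigl(\frac{r\,\bar d}{2(q-1)}-1\Bigr)\mu^2\le1 .
\]
For $r=q-1$, this reads $(\bar d/2-1)\mu^2\le1$.
\item[(iii)] If the largest canonical correlation is the same on every edge,
then $\lambda_1\mu_2<2\sqrt N$.
\end{enumerate}
\end{theo}

\begin{proof}
The sum in \eqref{eq:main} is empty when $M\le N$. Otherwise
\eqref{eq:main} follows from \eqref{eq:balance} and $|\zeta_l|\le\rho$. The
terms with $j\le N$ contribute at most $N\mu_2^2$ to $\chi^2(b)$, which
gives (i). Under the assumption of (ii), the sum in \eqref{eq:main} is at
least $(r|\F|-N)\mu^2$.

For (iii), non-backtracking walks are particular walks, so $\lambda_1$ is at
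most the spectral radius of the adjacency matrix of $\G$, which is at most
$\sqrt{2|\F|}$. Hence
$\lambda_1^2\mu_2^2\le2|\F|\mu_2^2\le2\chi^2(b)<4N$.
\end{proof}

The theorem involves the beliefs only. Marginals with $\chi^2(b)\ge2N$ are
therefore not those of a stable fixed point on $\G$, whatever the potentials
and the normalization.

\subsection{Damped updates}

Damping relaxes the bound, at a cost in speed that the same argument
quantifies.

\begin{theo}\label{thm:damped}
If a fixed point of a simple pairwise model has $\rho_\eta\le1$ and $M\ge1$,
then
\begin{equation}\label{eq:damped}
 \frac1N\sum_{j>N}\sigma_j^2\le\frac2\eta-1
   +\Bigl(\frac1\eta-1\Bigr)(\sigma_1-\sigma_M).
\end{equation}
Consequently, the step size and the spectral gap satisfy
\begin{equation}\label{eq:gap}
 1-\rho_\eta\le\eta<\frac{3N}{N+\chi^2(b)} .
\end{equation}
\end{theo}

\begin{proof}
For \eqref{eq:damped} we may assume $M>N$. With $c=1/\eta-1$, the condition
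$|1-\eta+\eta\zeta|\le1$ is equivalent to
$|\zeta|^2\le1+2c-2c\re\zeta$. From $\tr\Jt=0$ and \eqref{eq:xi},
\[
 -\sum_l\zeta_l=\sum_{j=1}^{M-N}(\xi_j^++\xi_j^-)
 \le\sum_{j=1}^{M-N}(\sigma_j-\sigma_{j+N})
 =\sum_{j\le N}\sigma_j-\sum_{j>M-N}\sigma_j\le N(\sigma_1-\sigma_M).
\]
Thus $\sum_l|\zeta_l|^2\le2N\bigl(1+2c+c(\sigma_1-\sigma_M)\bigr)$, and
\eqref{eq:balance} gives \eqref{eq:damped}.

Adding the terms with $j\le N$ and using $\sigma_1<1$ yields
$\chi^2(b)<(3/\eta-1)N$, which is the second inequality of \eqref{eq:gap}.
The first one holds because the eigenvalues of $(1-\eta)\I+\eta\Jt$ have
mean $1-\eta$.
\end{proof}

\section{Frustration and optimality of the bound}\label{sec:example}

Near equality in \eqref{eq:main} is very demanding. Almost all the $\zeta_l$
must lie close to the two points $\pm\ii\rho$, and not one may have a larger
modulus. We now show that this can be arranged, even with edges that all
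have the same strength.

\subsection{Shift models}

Identify the states with $\Z_q$, and give each edge of $\G$ a \emph{shift}
$s_{ij}=-s_{ji}\in\Z_q$. The shift model of strength $\mu\in(0,1)$ has
$\phi_i=1$ and
\[
 \psi_{ij}(x_i,x_j)=1-\mu+q\mu\,\mathbf 1_{\{x_j=x_i+s_{ij}\}} .
\]
For $q=2$, it is the Ising model without field and with couplings
$\pm\tanh^{-1}\mu$. Uniform messages form a fixed point. At this point, the
conditional expectation along $ij$ maps a centered function $f$ to
$\mu f(\cdot+s_{ij})$. All canonical correlations are thus equal to $\mu$,
and
\begin{equation}\label{eq:chishift}
 \chi^2(b)=\tfrac12\,\bar d\,\mu^2N .
\end{equation}

In the basis of the characters $x\mapsto\omega^x$, where $\omega^q=1$ and
$\omega\ne1$, the operator $\Jt$ is the direct sum of the matrices
$\mu A_\omega$, with
\[
 (A_\omega v)_{j\to i}=\omega^{s_{ij}}\sum_{l\sim j,\ l\ne i}v_{l\to j}.
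\]

\begin{theo}\label{thm:example}
Let $q,k\ge2$. There is a sequence of connected simple graphs $\G_t$ with
shifts in $\Z_q$, whose mean degree tends to $2k$, with the following
property. For every $\varepsilon>0$ and all large $t$, every eigenvalue of
every $A_\omega$ lies within $\varepsilon$ of the set
\[
 \{\lambda:|\lambda|\le1\}\cup\{\pm\ii\sqrt{k-1}\}.
\]
\end{theo}

For instance, there are signed graphs whose mean degree tends to $4$ and
whose non-backtracking spectral radius tends to $1$, the value for a single
cycle.

The graph $\G_t$ is essentially a complete bipartite graph $K_{k,\Delta}$
with $\Delta$ large. That graph has the right spectrum, except for a bounded
number of large eigenvalues caused by its $k$ vertices of high degree. The
difficulty is to remove them with only $o(\Delta)$ additional vertices. We
shall use at most $\Delta^{1/2+o(1)}$.

\subsection{From power series to graphs}

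We use the weighted Ihara--Bass formula \citep{Bass,WaFu09} in the form
\begin{equation}\label{eq:bass}
 \det(\I-uA_\omega)=(1-u^2)^{|\F|}\det H(u),\qquad|u|<1 .
\end{equation}
Here $H(u)$ is the $n\times n$ identity matrix, to which each edge $ij$ adds
the block $E(u,\omega^{s_{ij}})$ in rows and columns $i,j$, with
\[
 E(v,\theta)\egaldef\frac1{1-v^2}
 \begin{pmatrix}v^2&-v\theta\\-v\bar\theta&v^2\end{pmatrix}.
\]
To check this, write $A_\omega=U(PP^T-\I)$, where
$(Uv)_{j\to i}=\omega^{s_{ij}}v_{i\to j}$ and $(Pf)_{j\to i}=f_i$. Since
$U^2=\I$ and $\tr U=0$,
\[
 \det(\I+uU-uUPP^T)
 =(1-u^2)^{|\F|}\det\Bigl(\I+\frac{P^T(u^2\I-uU)P}{1-u^2}\Bigr),
\]
which is \eqref{eq:bass}.

We compute $\det H(u)$ by Gaussian elimination of vertices. A vertex
incident to exactly two blocks $E(v,\theta)$ and $E(v',\theta')$, oriented
consecutively, has the pivot
\[
 1+\frac{v^2}{1-v^2}+\frac{v'^2}{1-v'^2}
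 =\frac{1-v^2v'^2}{(1-v^2)(1-v'^2)},
\]
which is not zero for $|v|,|v'|<1$. Eliminating it replaces the two blocks
by $E(vv',\theta\theta')$. A path of length $\ell$ and total shift $s$,
whose inner vertices have degree two, therefore acts as the single block
$E(u^\ell,\omega^s)$. If its two ends coincide, it adds the sum of the four
entries of this block to the diagonal.

A \emph{link} of length $\ell$ is either one such path with total shift $0$,
or $q-1$ such paths with the same ends and total shifts $1,\dots,q-1$. All
inner vertices are new. Put $(\nu,\delta)=(1,-1)$ in the first case and
$(\nu,\delta)=(q-1,1)$ in the second, and let $v=u^\ell$. Since
$\sum_{s\ne0}\omega^s=-1$, the contribution of a link to $H(u)$ does not
depend on $\omega$:
\begin{itemize}
\item an \emph{open} link, with ends $i\ne j$, adds $\delta v/(1-v^2)$ to
$H_{ij}$ and $H_{ji}$, and $\nu v^2/(1-v^2)$ to $H_{ii}$ and $H_{jj}$;
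\item a \emph{closed} link at $i$ adds $2(\delta v+\nu v^2)/(1-v^2)$ to
$H_{ii}$.
\end{itemize}
Open links of length at least $2$ and closed links of length at least $3$
keep a graph simple. The next lemma says that they can imitate a large class
of matrices of power series. Encoding power series by paths is a familiar
device in the inverse eigenvalue problem for non-negative matrices
\citep{KOR}.

\begin{lem}\label{lem:links}
Fix integers $w$ and $r$. Let $\Sigma_t(u)$ be a sequence of symmetric
matrices indexed by $\{0,\dots,w\}$, whose entries are power series with
even integer coefficients. Assume that the off-diagonal entries are
divisible by $u^2$, that the diagonal ones are divisible by $u^3$, and that
the coefficients of $u^\ell$ are $O(t\ell^r)$, uniformly in $t$ and $\ell$.

Then there is a simple graph made of links with ends in $\{0,\dots,w\}$,
with at most $t^{1+o(1)}$ edges, whose total contribution is
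$\Sigma_t(u)+O(t^{-L})$. This estimate holds for every fixed $L$, uniformly
on compact subsets of $\{|u|<1\}$.
\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app:links}.
\end{proof}

The cost in this lemma is linear in the size of the coefficients, so it
cannot directly cancel a term of order $\Delta$ with $o(\Delta)$ vertices.
We shall instead obtain that term in a Schur complement, as a sum of squares
of terms of order $\sqrt\Delta$. The following identity makes this
compatible with the parity and divisibility constraints.

\begin{lem}\label{lem:squares}
Let $\kappa\ge1$ be an integer and $p(u)\egaldef(1-u^2)(1+\kappa u^2)$.
There are non-zero power series $g,\beta_1,\dots,\beta_w$, with integer
coefficients of at most polynomial growth, such that
\begin{enumerate}
\item[(i)] $g=\beta_1^2+\dots+\beta_w^2$, and $g$ has no zero in
$\{|u|<1\}$;
\item[(ii)] $pg-1$ has even coefficients and is divisible by $u^4$.
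\end{enumerate}
\end{lem}

\begin{proof}
Write $z=u^2$. Let $e=1$ if $\kappa$ is even and $e=2$ if it is odd, let
$h=\lfloor(\kappa-1)/2\rfloor$, and set
\[
 g=\frac1{1+z^e}\Bigl(\frac{1-z+z^2}{1+z+z^2}\Bigr)^{h}=\frac{Q(z)}{S(z)^2},
\]
with $Q(z)=(1+z^e)(1+z^2+z^4)^h$ and $S(z)=(1+z^e)(1+z+z^2)^h$. The roots of
$Q$ and $S$ lie on the unit circle, and $S(0)=1$. So $g$ has no zero in the
open disc, and $1/S$ has integer coefficients of polynomial growth.

The polynomial $Q$ has non-negative integer coefficients. It is thus a sum
of monomials $z^{j_1}+\dots+z^{j_w}$, with repetitions, and (i) holds for
$\beta_l=u^{j_l}/S(u^2)$.

Modulo $2$, we have $p\equiv1+z^e$ and $1-z+z^2\equiv1+z+z^2$, so that
$pg\equiv1$. The coefficient of $z$ in $pg$ is $\kappa-2-2h$ for even
$\kappa$ and $\kappa-1-2h$ for odd $\kappa$. It is zero in both cases.
\end{proof}

\subsection{The extremal graphs}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
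Put $\kappa=k-1$, and take $p$, $g$ and $\beta=(\beta_1,\dots,\beta_w)^T$
from Lemma~\ref{lem:squares}. Let $t$ tend to infinity through the multiples
of $2\kappa q^k$, and set $\Delta=t^2/\kappa$. The graph $\G_t$ is built in
two steps.

First take $k$ \emph{hubs} and $\Delta$ \emph{bulk} vertices, and join each
bulk vertex to all the hubs. The shifts at a bulk vertex form a vector of
$\Z_q^k$. Use each such vector exactly $\Delta/q^k$ times.

Then attach to each hub its own copy of the graph given by
Lemma~\ref{lem:links} for
\[
 \Sigma_t(u)=\begin{pmatrix}0&tu^2\beta^T\\ tu^2\beta&(pg-1)\I\end{pmatrix},
\]
the hub playing the role of vertex $0$. The assumptions of that lemma hold
by Lemma~\ref{lem:squares} and because $t$ is even.

The graph $\G_t$ is simple. It is connected for large $t$, since an entry
$tu^2\beta_l\ne0$ cannot be approximated without a link between $0$ and $l$.
It has $\Delta+o(\Delta)$ vertices and $k\Delta+o(\Delta)$ edges, so its
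mean degree tends to $2k$.

Now let $u$ range over a compact subset of
\[
 \Omega\egaldef\{u:|u|<1,\ 1+\kappa u^2\ne0\}.
\]
The bulk vertices are pairwise non-adjacent, and each has the non-zero pivot
\[
 1+\frac{ku^2}{1-u^2}=\frac{1+\kappa u^2}{1-u^2}.
\]
Eliminate them. The entry created between two distinct hubs $i$ and $j$ is
proportional to the sum of $\omega^{s_{il}+s_{lj}}$ over the bulk vertices
$l$, which vanishes by the choice of the shifts. The total contribution of
the bulk to the diagonal entry of a hub is
\[
 \frac{\Delta u^2}{1-u^2}-\frac{\Delta u^2}{(1-u^2)(1+\kappa u^2)}
 =\frac{t^2u^4}{p(u)} .
\]
Eliminate also the inner vertices of the links. What remains of $H(u)$ is
block diagonal, with one block per hub, equal to $K_t(u)+O(t^{-L})$ for
every $L$, where
\[
 K_t(u)=\begin{pmatrix}1+t^2u^4/p&tu^2\beta^T\\ tu^2\beta&pg\,\I\end{pmatrix}.
\]
Because $\beta^T\beta=g$, the two terms of order $t^2$ cancel exactly:
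\begin{equation}\label{eq:cancel}
 \det K_t(u)=(pg)^w\Bigl(1+\frac{t^2u^4}{p}
   -\frac{t^2u^4\,\beta^T\beta}{pg}\Bigr)=(pg)^w .
\end{equation}
The matrix $K_t$ has fixed size and entries $O(t^2)$. Taking $L>2w+2$, we
see that the determinant of each block converges uniformly to $(pg)^w$,
which has no zero in $\Omega$. By \eqref{eq:bass}, for large $t$, none of
the polynomials $\det(\I-uA_\omega)$ vanishes on the chosen compact set.

To conclude, choose the set formed by $0$ and by the inverses of all
$\lambda$ such that $|\lambda|\ge1+\varepsilon$ and
$|\lambda\pm\ii\sqrt\kappa|\ge\varepsilon$ for both signs. It is a compact
subset of $\Omega$.
\end{proof}

\subsection{Consequences for stability}

\begin{cor}\label{cor:sharp}
Let $q,k\ge2$, $\mu\in(0,1)$ and $\eta\in(0,1]$.
\begin{enumerate}
\item[(i)] For the shift model on $\G_t$, both sides of \eqref{eq:main} tend
to $(k-1)\mu^2$.
\item[(ii)] The supremum of $\chi^2(b)/N$ over the stable fixed points of
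simple pairwise models with $q$ states is exactly $2$.
\item[(iii)] Consider sequences of simple pairwise models with
$\bar d\to2k$, and fixed points whose canonical correlations all equal
$\mu$. If
\[
 (k-1)\mu^2<\frac2\eta-1,
\]
some such sequence is stable for the step $\eta$. If the reverse strict
inequality holds, every such sequence is eventually unstable.
\item[(iv)] There are stable fixed points with $n\to\infty$, all canonical
correlations equal to $\mu$, and $\lambda_1\mu_2\ge(\mu-o(1))\sqrt n$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The right-hand side of \eqref{eq:main} is $(\bar d/2-1)\mu^2$, and
Theorem~\ref{thm:example} gives $\limsup\rho^2\le(k-1)\mu^2$.

(ii) For $k=2$, (i) gives $\rho\to\mu<1$, while $\chi^2(b)/N\to2\mu^2$ by
\eqref{eq:chishift}. Let $\mu$ tend to $1$, and compare with
Theorem~\ref{thm:bound}(i).

(iii) If $|\lambda|\le1$, then $|1-\eta+\eta\mu\lambda|\le1-\eta(1-\mu)$. If
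$\lambda=\pm\ii\sqrt{k-1}$, then
\[
 |1-\eta+\eta\mu\lambda|^2=(1-\eta)^2+\eta^2(k-1)\mu^2,
\]
which is less than $1$ exactly under the stated condition. The models on
$\G_t$ are then stable for large $t$. The converse is \eqref{eq:damped} with
$\sigma_1=\sigma_M$.

(iv) Take $k=2$. Then $n\sim\Delta$, and $\G_t$ contains $K_{2,\Delta}$,
whose non-backtracking matrix has Perron eigenvalue $\sqrt{\Delta-1}$.
\end{proof}

\citet[Section~6.2]{WaFu11} proved that a fixed point is a local minimum of
the Bethe free energy whenever $\Jt$ has no eigenvalue in $[1,\infty)$. This
is the case on $\G_t$ for any $k$ and $\mu$, once $t$ is large. Since
$\chi^2(b)/N\to k\mu^2$, no bound like Theorem~\ref{thm:bound}(i) holds for
local minima.

The constant $\mu_2$ only sees the largest canonical correlation of an edge,
which corresponds to $r=1$ in Theorem~\ref{thm:bound}(ii). The extra factor
$q-1$ in the admissible degree is then also attained.

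\begin{cor}\label{cor:rankone}
Let $q\ge2$, $k\ge5$ and $0<(k-1)\mu^2<1$ with $\mu>0$. There are stable
fixed points of simple pairwise models with $\bar d\to2k(q-1)$, such that
the largest canonical correlation of every edge is $\mu$.
\end{cor}

\begin{proof}
Let $f_1,\dots,f_{q-1}$ be the real Fourier basis of the centered functions
on $\Z_q$, orthonormal for the uniform measure, so that $|f_l|\le\sqrt2$.
Take $q-1$ copies of the graph $\G_t$ built for two states, and identify
their bulk vertices. The result is simple, and $\bar d\to2k(q-1)$. Put
$\phi_i=1$ and, on an edge of the $l$-th copy,
\[
 \psi_{ij}(x_i,x_j)=1+(-1)^{s_{ij}}\mu f_l(x_i)f_l(x_j),
\]
which is positive because $\mu<1/2$. At the uniform fixed point, the
conditional expectation along this edge is $(-1)^{s_{ij}}\mu$ times the
orthogonal projection on $f_l$. On the range of $R$, the operator $\Jt$ is
thus the direct sum of $q-1$ copies of $\mu A_{-1}$. Hence
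$\rho\to\mu\sqrt{k-1}<1$.
\end{proof}

\section{The role of the graph structure}\label{sec:structure}

\subsection{Larger factors}

A bound linear in $N$ holds for all simple models with factors of bounded
size.

\begin{prop}\label{prop:factors}
If the model is simple, its factors have at most $s$ variables, and
$\rho\le1$, then $\chi^2(b)\le\frac32(s+1)N$.
\end{prop}

\begin{proof}
Write $R=R^+-R^-$ for the decomposition of $R$ into positive and negative
parts, and let $\alpha_1\ge\alpha_2\ge\cdots$ be the non-zero eigenvalues of
$R^-$. They are at most $1$, because $\langle v,(\I+R)v\rangle$ is the sum
over $a$ of the variances of $\sum_{i\in a}v_{ai}(x_i)$ under $b_a$.
Lemma~\ref{lem:interlace} and $\tr\Jt^2=0$ give $\sum_{j>N}\alpha_j^2\le2N$,
as in \eqref{eq:balance}. Therefore $\|R^-\|^2\le3N$.

Both $R^+$ and $R^-$ are block diagonal with respect to the factors. They
have the same diagonal blocks $(ai,ai)$, since those of $R$ vanish. A
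positive semidefinite block matrix $Y$ can be written $Y_{ij}=Z_i^TZ_j$,
whence
\[
 \|Y_{ij}\|^2=\tr(Z_iZ_i^TZ_jZ_j^T)\le\|Y_{ii}\|\,\|Y_{jj}\| .
\]
With at most $s$ block rows, this gives $\|Y\|^2\le s\sum_i\|Y_{ii}\|^2$.
Applying it to $R^+$ in each factor yields $\|R^+\|^2\le s\|R^-\|^2$.
Finally, $2\chi^2(b)=\|R^+\|^2+\|R^-\|^2\le3(s+1)N$.
\end{proof}

The order $sN$ is optimal. Disjoint factors, each made of $s$ almost equal
variables, have $\Jt=0$ and $\chi^2(b)$ close to $(s-1)N/2$.

\subsection{Short cycles}

The assumption that the model is simple cannot be dropped.

\begin{prop}\label{prop:multi}
If multiple edges are allowed, then $\chi^2(b)/N$ is unbounded over stable
shift models, for any $q\ge2$ and $\mu\in(0,1)$.
\end{prop}

\begin{proof}
Formula \eqref{eq:bass} and its proof remain valid for multiple edges. So
does Lemma~\ref{lem:links}, with $u$ and $u^2$ in place of $u^2$ and $u^3$,
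since open links of length $1$ and closed links of length $2$ become
available. Lemma~\ref{lem:squares} holds for $\kappa=0$, by the same proof,
with $Q=(1+z)(1+z^2+z^4)$ and $S=(1+z)(1-z+z^2)$.

Let $t$ be a multiple of $2q$, and join two hubs by $t^2$ edges with
equidistributed shifts. These edges add $0$ off the diagonal, and $t^2u^2/p$
to the diagonal entry of each hub, where $p=1-u^2$. Attach links as in the
proof of Theorem~\ref{thm:example}, with $tu\beta$ in place of $tu^2\beta$.
The cancellation \eqref{eq:cancel} takes place again, and $pg$ now has no
zero in the open disc. Hence $\limsup\rho\le\mu$, while $|\F|\ge t^2$ and
$n\le t^{1+o(1)}$.
\end{proof}

In the other direction, the cycles of length four in $\G_t$ are necessary.
If a simple pairwise model has none, then $\tr\Jt^4=0$ as well, so the
polynomial $f(\lambda)=\sqrt2\lambda^2+\lambda^4/2$ sums to zero over the
spectrum. On the unit circle,
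$1+\re f(e^{\ii\varphi})=(\cos2\varphi+1/\sqrt2)^2$, so $\re f\ge-1$ on the
closed unit disc. When $\rho\le1$, \eqref{eq:xi} then gives
$2\sqrt2\sum_{j>N}\sigma_j^2\le2N$, and $\chi^2(b)<(1+1/\sqrt2)N$.

\section{Conclusion}\label{sec:conclusion}

We asked how far the region of stability can extend beyond the criterion
$\lambda_1\mu_2<1$. For simple pairwise models, the answers are the
following:
\begin{itemize}
\item a stable fixed point has $\chi^2(b)<2(q-1)n$, and the constant $2$
cannot be lowered;
\item for correlations of equal strength, stability requires
$(\bar d/2-1)\mu^2\le2/\eta-1$, and this threshold is exact whenever
$\bar d$ tends to an even integer $2k\ge4$;
\item for such correlations, fixed $q$ and no damping, $\lambda_1\mu_2$ can
be of order $\sqrt n$ at a stable fixed point, and no larger.
\end{itemize}

Three constants remain undetermined. Between two even integers, the
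threshold as a function of $\bar d$ is only bracketed by our results. With
damping and unequal strengths, the supremum of $\chi^2(b)/N$ is only known
to lie between $\lfloor2/\eta\rfloor$ and $3/\eta-1$. Finally, we have no
construction matching the bound for graphs without cycles of length four.

\appendix

\section{Real eigenvalues of the Jacobian}\label{app:real}

For a symmetric operator $Y$, let $e_1(Y)\le e_2(Y)\le\cdots$ be its
eigenvalues. We use Weyl's inequalities \citep[Section~4.3]{HoJo}: if $\Pi$
is positive semidefinite with rank at most $N$, then
\begin{equation}\label{eq:weyl}
 e_j(Y)\le e_j(Y+\Pi)\le e_{j+N}(Y),
\end{equation}
whenever $j+N$ does not exceed the dimension.

\begin{lem}\label{lem:interlace}
Let $R$ be symmetric and let $\Pi$ be positive semidefinite with rank at
most $N$. Denote the negative eigenvalues of $R$ by
$-\alpha_1\le\dots\le-\alpha_r$ and its positive eigenvalues by
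$\alpha'_1\ge\dots\ge\alpha'_{r'}$. Then the spectrum of $R(\Pi-\I)$,
counted with multiplicity, contains real numbers
\[
 \xi_j^+\in[\alpha_{j+N},\alpha_j]\quad(1\le j\le r-N),\qquad
 \xi_j^-\in[-\alpha'_j,-\alpha'_{j+N}]\quad(1\le j\le r'-N),
\]
and at most $2N$ other non-zero eigenvalues.
\end{lem}

\begin{proof}
The non-zero eigenvalues of $R(\Pi-\I)$ are those of its restriction to the
range of $R$. This restriction has the same form, with $\Pi$ replaced by its
compression, which is still positive semidefinite with rank at most $N$. We
may therefore assume that $R$ is invertible, in dimension $r+r'$.

For $\xi>0$, let $Y(\xi)=-\I-\xi R^{-1}$, so that
\[
 R(\Pi-\I)-\xi\I=R\bigl(Y(\xi)+\Pi\bigr).
\]
The operator $Y(\xi)$ has $r'$ eigenvalues below $-1$, and the next ones are
$e_{r'+j}(Y(\xi))=\xi/\alpha_j-1$. For $1\le j\le r-N$, \eqref{eq:weyl}
gives
\[
 \frac{\xi}{\alpha_j}-1\le e_{r'+j}\bigl(Y(\xi)+\Pi\bigr)
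 \le\frac{\xi}{\alpha_{j+N}}-1 .
\]
The middle term is continuous in $\xi$, non-positive at $\alpha_{j+N}$ and
non-negative at $\alpha_j$. It vanishes at some point $\xi_j^+$ between
them, which is an eigenvalue of $R(\Pi-\I)$. If the same point is obtained
for $h$ indices $j$, then the kernel of $Y(\xi)+\Pi$ has dimension at least
$h$ there, so multiplicities are respected.

The same argument applied to $-R$ produces the $\xi_j^-$. The number of
eigenvalues left is $\min(r,N)+\min(r',N)\le2N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:links}}\label{app:links}

We first realize $\Sigma_t$ exactly with infinitely many links, and then
discard the long ones. Increasing $r$ if necessary, assume that
$q\sum_{j\ge2}j^{-r}\le1/2$.

\begin{lem}\label{lem:expand}
Let $\gamma_\pm(v)=\pm v+O(v^2)$ be two power series with integer
coefficients bounded by $q$ in absolute value. Let
$F=\sum_{\ell\ge\ell_0}F_\ell u^\ell$, with $\ell_0\ge1$, have integer
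coefficients such that $|F_\ell|\le K\ell^r$. Then $F$ is a formal sum of
terms $\gamma_\pm(u^\ell)$ with $\ell\ge\ell_0$, at most $2K\ell^r$ of them
being used for each $\ell$.
\end{lem}

\begin{proof}
Suppose that the terms with indices $d<\ell$ have been chosen, and that
their sum agrees with $F$ in degrees below $\ell$. Let $c$ be the
coefficient of $u^\ell$ in $F$ minus this sum. Adding $|c|$ copies of
$\gamma_+(u^\ell)$ or $\gamma_-(u^\ell)$, according to the sign of $c$,
extends the agreement to degree $\ell$. Among the earlier terms, only those
whose index divides $\ell$ affect $c$. Hence, by induction,
\[
 |c|\le K\ell^r+q\sum_{d\mid\ell,\ d<\ell}2Kd^r
 \le K\ell^r\Bigl(1+2q\sum_{j\ge2}j^{-r}\Bigr)\le2K\ell^r. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:links}]
For each pair $i<j$, apply Lemma~\ref{lem:expand} to half of the entry
$(i,j)$ of $\Sigma_t$, with $\ell_0=2$ and $\gamma_\pm(v)=\pm v/(1-v^2)$.
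For each term, place two copies of the corresponding open link between $i$
and $j$. All off-diagonal entries are now exact, and $O(t\ell^r)$ links of
length $\ell$ have been used.

These links also add a power series to each diagonal entry. It is divisible
by $u^4$, and its coefficients are even because every link is doubled. Its
coefficient of $u^\ell$ is
$O\bigl(t\sum_{d\mid\ell}d^r\bigr)=O(t\ell^r)$. Subtract this series from
the desired diagonal entry, and apply Lemma~\ref{lem:expand} to half of the
difference, with $\ell_0=3$ and
\[
 \gamma_+(v)=\frac{v+(q-1)v^2}{1-v^2},\qquad
 \gamma_-(v)=\frac{-v+v^2}{1-v^2}.
\]
For each term, place one closed link, which contributes
$2\gamma_\pm(u^\ell)$. The contributions of all the links now add up
formally to $\Sigma_t$, and there are still $O(t\ell^r)$ links of length
$\ell$.

For $|u|\le\tau<1$, a link of length $\ell$ contributes at most
$2q\tau^\ell/(1-\tau^2)$ in modulus to any entry. The sum over all links
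therefore converges uniformly on this disc, and its value is $\Sigma_t(u)$.

Keep only the links of length at most $T=\lceil(\log t)^2\rceil$. They form
a simple graph with $O(tT^{r+2})$ edges, which is at most $t^{1+o(1)}$. The
discarded links contribute
\[
 O\Bigl(t\sum_{\ell>T}\ell^r\tau^\ell\Bigr)=O\bigl(t\,\tau^{T/2}\bigr),
\]
and this is $O(t^{-L})$ for every fixed $L$.
\end{proof}

\end{document}
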